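# Compatible OSPF Weights: An Exact Cycle Test for Outerplanar Networks, and Universality with One More Link

Claude

*Autonomous unpublished manuscript*

**Abstract**

Traffic in an OSPF network follows shortest paths, so a collection of routing patterns is usable only if some arc weights produce it. Broström and Holmberg showed that a valid cycle between two patterns excludes such weights. They left open the instances that have neither weights nor valid cycles.

We settle these instances for directed networks with outerplanar topology, with multipath routing allowed. Weights exist if and only if a condition on the directed cycles of an auxiliary graph holds. For $n$ nodes and $m$ single-origin patterns, the test takes time $O(n^2+mn)$ and, when it succeeds, gives integer weights of size at most $2n^4$.

One more link can destroy this structure. For every integer system $My>0$ we construct a series-parallel network of maximum degree three that is outerplanar after the removal of one link. It has a prescribed tree for every origin and no valid cycle, and its compatible weights project linearly onto the solutions of the system. On such networks the existence of weights is P-complete.

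**Key words:** OSPF, compatible weights, valid cycles, outerplanar networks, circulations, P-completeness.

## 1 Introduction

The operator of an OSPF network controls the routing only through the arc weights. The two directions of a link may have different weights, and traffic is spread over all shortest paths. Given the desired paths from each origin, collected in an SP-graph, one wants either weights that produce exactly these paths or a reason why there are none.

Linear programming decides the question, but says little about the structure of a conflict. Broström and Holmberg [3, 4] found a combinatorial reason, the valid cycle, which involves two SP-graphs. It explained all but one of the infeasible instances tested in [3], and the remaining cases were left for future work. We ask how complicated these cases are, and in which networks a cycle test can explain all of them.

With symmetric weights and single paths, simple consistency conditions suffice on certain topologies [1]. In particular, Cizma and Linial [6] proved that a consistent all-pairs path system in an undirected outerplanar graph can be made shortest. With directed weights, even the absence of valid cycles is insufficient on a ring, as section 6 shows. For unique paths in general graphs, Bodwin [2] gave an infinite list of forbidden patterns, together with a test by linear programming.

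Our positive result uses the standard Monge inequality. Chen and Tan [5] showed that this inequality characterizes the boundary distances of directed plane networks, when the network may be chosen freely. The work closest to our method is that of Lin [9], who decomposes adjacent Monge differences into flows. This gives small weights in acyclic plane networks whose sources and sinks lie on disjoint boundary arcs. Lin also shows that exponential weights can be necessary with three origins, and on planar graphs of treewidth two. Our networks may contain directed cycles. The Monge differences then form a circulation, and conflicts arise when this circulation cannot close.

We prove two main results. Theorem 1 is a necessary and sufficient cycle condition for all outerplanar networks. Theorem 3 shows that suitable networks with one additional link encode arbitrary homogeneous systems of strict integer linear inequalities. This holds even when the SP-graphs are trees and any $k$ of them are compatible, for a $k$ chosen in advance. It is a universality theorem in the spirit of that of De Loera and Onn for transportation polytopes [7], but it uses a different construction.

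Section 2 gives the definitions, and section 3 derives the condition. Section 4 turns it into a method, and section 5 uses it to repair conflicting SP-graphs. Section 6 contains an example. Section 7 treats networks with one more link, and section 8 concludes.

## 2 Problem formulation

Let $G=(N,A)$ be a directed graph on $n\ge2$ nodes, without loops or parallel arcs. A *link* is a pair of nodes joined by an arc in at least one direction. The *topology* is the undirected graph of links. The weight of a path $q$ is denoted by $W(q)$.

An *SP-graph* is an acyclic set $A_l\subseteq A$ with an origin $r_l$, such that each of its arcs lies on a path in $A_l$ from $r_l$. Let $N_l$ be the set of nodes it reaches. It is *spanning* if $N_l=N$. We are given SP-graphs $A_1,\dots,A_m$.

**Definition 1** Positive weights $w$ are *weakly compatible* if, for every $l$, all paths in $A_l$ from $r_l$ are shortest paths. They are *compatible* if, in addition, there is no other shortest path from $r_l$ to a node of $N_l$.

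These conditions are homogeneous and linear with integer coefficients. Hence positive real solutions exist if and only if positive integer solutions do.

Definition 1 of [3] also allows acyclic sets without a single origin, such as in-graphs. Such a set can be replaced by at most $n$ of our SP-graphs, namely the parts reachable from each node.

A *valid cycle* for two SP-graphs has its forward arcs in one of them, its backward arcs in the other, and at least one arc that is not in both. Two spanning SP-graphs with a valid cycle have no compatible weights [3]. This is the only fact about valid cycles that we need.

## 3 Using circulations on the boundary

In sections 3–6 the topology is *outerplanar*. This means that the nodes can be placed on a circle so that the links, drawn as straight segments, do not cross. Number the nodes $0,\dots,n-1$ clockwise, modulo $n$.

*Gap* $g$ is the piece of the circle between nodes $g$ and $g+1$. We write $[a,b)$ for the set of gaps passed when moving clockwise from node $a$ to node $b$. A *chord* is an ordered pair of distinct gaps. Chords are auxiliary objects and should not be confused with links.

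For nodes $a,b,c$ with $b\ne c$, define a rectangle of chords by

$$
R(a,b,c)=\begin{cases}
\emptyset & \text{if } a=b,\\
[a,b)\times[b,c) & \text{if } a=c, \text{ or if } a,b,c \text{ are distinct and in clockwise order},\\
[b,a)\times[c,b) & \text{otherwise.}
\end{cases}
$$

A real function $\mu$ on the chords is a *circulation* if inflow equals outflow at every gap. Its sum over a set $R$ of chords is written $\mu(R)$. For a function $d$ on $N\times N$ with zero diagonal, put

$$\mu_d(g,h)=d(g,h)+d(g+1,h+1)-d(g,h+1)-d(g+1,h).$$

**Lemma 1** On the chords, $\mu_d$ is a circulation, and

$$d(a,b)+d(b,c)-d(a,c)=\mu_d(R(a,b,c)). \tag{1}$$

Every circulation equals $\mu_d$ for some $d$ with zero diagonal.

**Proof:** The formula defines $\mu_d(g,h)$ also for $g=h$. Every row and column of the resulting matrix sums to zero. Thus both the inflow and the outflow at $g$ equal $-\mu_d(g,g)$. Telescoping gives

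$$\mu_d\big([a,b)\times[c,e)\big)=d(a,c)+d(b,e)-d(a,e)-d(b,c),$$

and (1) follows in each case of the definition of $R$.

Given a circulation $\mu$, let $\mu(g,g)$ be minus the outflow at $g$. All row and column sums are then zero. For $0\le a,b\le n$, put

$$D(a,b)=\sum_{0\le g<a}\ \sum_{0\le h<b}\mu(g,h).$$

This vanishes when $a$ or $b$ is $0$ or $n$, so it is well defined modulo $n$. The function $d(a,b)=D(a,b)-D(b,b)$ has zero diagonal and satisfies $\mu_d=\mu$. □

The next lemma is the Monge inequality.

**Lemma 2** If $G$ is strongly connected and $d$ is the distance function of positive weights, then $\mu_d\ge0$ on all chords.

**Proof:** For $g\ne h$, take shortest paths from $g$ to $h$ and from $g+1$ to $h+1$. Either they share an end node, or their ends alternate on the circle. In both cases they have a common node. Exchanging their tails at that node gives walks from $g$ to $h+1$ and from $g+1$ to $h$ with the same total weight. □

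By (1), an arc on a shortest path forces $\mu_d$ to vanish on a whole rectangle. Flow conservation may then force it to vanish elsewhere. This suggests the following definition, in which $U=A_1\cup\dots\cup A_m$.

**Definition 2** A chord is *blocked* if it belongs to $R(r_l,u,v)$ for some $l$ and some $(u,v)\in A_l$. The *gap graph* $\Gamma$ has the gaps as vertices and the unblocked chords as arcs. A chord is *recurrent* if it lies on a directed cycle of $\Gamma$. The set of *forced arcs* for $l$ is

$$F_l=\{(u,v)\in U: R(r_l,u,v)\text{ contains no recurrent chord}\}.$$

Clearly $A_l\subseteq F_l$.

**Lemma 3** If $w$ is weakly compatible, then every $F_l$ is acyclic, and every path in $F_l$ from $r_l$ is a shortest path.

**Proof:** Add all missing arcs $(g,g+1)$, each with a weight larger than the sum of the original weights. This makes the network strongly connected. It creates no crossing and changes no finite distance. Let $d$ be the new distance function. By lemmas 1 and 2, $\mu_d$ is a nonnegative circulation.

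An arc $(u,v)\in A_l$ ends a shortest path from $r_l$. Hence $w_{uv}=d(u,v)$, and (1) gives $\mu_d(R(r_l,u,v))=0$. So $\mu_d$ vanishes on the blocked chords. A nonnegative circulation is a sum of flows on directed cycles, and therefore $\mu_d$ vanishes on every chord that is not recurrent.

For $(u,v)\in F_l\subseteq U$, equation (1) now gives

$$w_{uv}=d(u,v)=d(r_l,v)-d(r_l,u).$$

Summing along a path from $r_l$ shows that the path is shortest. Summing around a directed cycle would contradict $w>0$. □

A single choice of weights shows that nothing more is forced.

**Lemma 4** If $F_1$ is acyclic, there are integer weights $1\le w^*_{uv}\le2n^4$ with the following property. For every $l$ and every node $v$ reachable from $r_l$ in $F_l$, the shortest paths from $r_l$ to $v$ are exactly the paths from $r_l$ to $v$ in $F_l$.

**Proof:** In each strong component of $\Gamma$, choose a spanning in-tree and a spanning out-tree with a common root. For each recurrent chord $(g,h)$, send one unit along the chord, then from $h$ to the root in the in-tree, and then to $g$ in the out-tree. The sum is a nonnegative integer circulation $\mu$ whose support is exactly the set of recurrent chords. Its total over all chords is at most $n(n-1)(2n-1)$.

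Let $\chi_{uv}=0$ for arcs in $U$ and $\chi_{uv}=1$ for the other arcs, and put

$$\rho_l(u,v)=\mu(R(r_l,u,v))+\chi_{uv}.$$

This is a nonnegative integer, and it is zero exactly on $F_l$. Choose a numbering $\theta:N\to\{1,\dots,n\}$ that increases along the arcs of $F_1$, and set

$$w^*_{uv}=n\rho_1(u,v)+\theta(v)-\theta(u). \tag{2}$$

On $F_1$ this is at least one by the choice of $\theta$. Elsewhere it is at least $n-(n-1)=1$. It is at most $n^2(n-1)(2n-1)+2n-1\le2n^4$.

By lemma 1, $\mu=\mu_d$ for some $d$, so

$$\rho_l(u,v)=d(u,v)+\chi_{uv}+d(r_l,u)-d(r_l,v).$$

Thus $w^*-n\rho_l$ is a difference of node potentials for every $l$. The weight of a path is therefore $n$ times its $\rho_l$-sum, plus a term that depends only on its ends. The $\rho_l$-sum is zero for paths in $F_l$ and positive for all other paths. □

**Theorem 1** Let the topology be outerplanar. Compatible weights exist if and only if $F_1$ is acyclic and, for every $l$, every path in $F_l$ from $r_l$ to a node of $N_l$ lies in $A_l$. If all SP-graphs are spanning, the condition is simply

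$$F_l=A_l\qquad\text{for } l=1,\dots,m.$$

When the condition holds, the weights (2) are compatible.

**Proof:** Necessity follows from lemma 3, and sufficiency from lemma 4.

Suppose that the SP-graphs are spanning. The equalities $F_l=A_l$ clearly imply the general condition. Conversely, let compatible weights exist and let $(u,v)\in F_l$. Append this arc to a path in $A_l$ from $r_l$ to $u$. By lemma 3 the result is a path and is shortest, so $(u,v)\in A_l$. □

**Comments:** The function $d$ in lemma 4 need not be the distance function of $G$, since only the identity (1) is used. This is why the theorem holds for any set of origins, and for SP-graphs that are not spanning.

## 4 A method for outerplanar networks

A suitable circular order of the nodes can be found in linear time by standard planarity methods. We then proceed as follows.

1. **Blocking phase:** Mark the chords of $R(r_l,u,v)$ for all $l$ and all $(u,v)\in A_l$.
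2. **Component phase:** Find the strong components of $\Gamma$. The recurrent chords are the unblocked chords with both ends in one component.
3. **Forced arcs:** Compute $F_1,\dots,F_m$.
4. **Conflict check:** If $F_1$ has a directed cycle, report it and stop. If some $F_l$ has a path from $r_l$ to $N_l$ that uses an arc outside $A_l$, report it and stop. In either case there are no compatible weights.
5. **Weights:** Return the weights (2).

**Theorem 2** For $m$ SP-graphs in an outerplanar network, the method decides whether compatible weights exist, and finds them if they do, in $O(n^2+mn)$ operations on integers of $O(\log(n+m))$ bits.

**Proof:** Correctness is theorem 1. Since $|A|\le4n$, there are $O(mn)$ rectangles to consider. Each consists of at most four ordinary rectangles of an $n\times n$ array.

Step 1 is done by entering $\pm1$ at the corners of the rectangles and taking two-dimensional prefix sums. Step 2 takes $O(n^2)$ time. Prefix sums of the recurrent chords answer each query of step 3 in constant time.

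If $F_1$ is acyclic, then so is every $F_l$, by lemmas 4 and 3. Step 4 therefore needs only one forward and one backward search in each $F_l$. In step 5, the tree flows of lemma 4 are subtree sums, and (2) is evaluated by prefix sums of $\mu$. □

**Comments:** A reported conflict comes with its explanation. Every chord in the rectangles of the reported arcs is either blocked or joins two different strong components of $\Gamma$.

Given the circular order, steps 1–4 use only interval tests and reachability. The decision problem thus lies in NC, the class of problems with efficient parallel algorithms.

## 5 Modifications of SP-graphs

One remedy proposed in [3] is to add arcs to the SP-graphs. As noted there, this may create new conflicts. In an outerplanar network all necessary additions can be made at once.

**Corollary 1** Let the topology be outerplanar and the SP-graphs spanning. Consider families of SP-graphs $A_l'\supseteq A_l$ with the same origins.

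- If $F_1$ has a directed cycle, no such family has compatible weights.
- Otherwise $F_1,\dots,F_m$ is such a family and has compatible weights. Every such family with compatible weights satisfies $A_l'\supseteq F_l$ for all $l$.

**Proof:** Weights compatible with the $A_l'$ are weakly compatible with the $A_l$. By lemma 3, the sets $F_l$ are then acyclic, and each arc of $F_l$ ends a shortest path from $r_l$. Hence $F_l\subseteq A_l'$. If $F_1$ is acyclic, lemma 4 gives weights for which $F_l$ is exactly the union of the shortest paths from $r_l$. □

## 6 A small example

Take a ring with an even number $n\ge4$ of nodes and arcs in both directions. For each node $r$, let $a(r)$ be the smallest even integer greater than $r$. Let $T_r$ be the ring without the link $\{a(r),a(r)+1\}$, directed away from $r$.

Write gaps as integers from $r$ to $r+n-1$. Then $T_r$ blocks the chords $(g,h)$ with

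$$r\le g<h<a(r)\qquad\text{or}\qquad a(r)<h<g<r+n.$$

When all $n$ trees are prescribed, the unblocked chords are therefore

$$(g,g+2)\ \text{ for all } g,\qquad (g,g+1)\text{ and }(g,g+3)\ \text{ for odd } g. \tag{3}$$

No chord of $\Gamma$ leads from an even gap to an odd one. For odd $r$, the rectangle $R(r,r+1,r+2)=\{(r,r+1)\}$ thus has no recurrent chord. The arc $(r+1,r+2)$ belongs to $T_{r+1}$, so it is forced for origin $r$. It is not in $T_r$, and hence no compatible weights exist.

For $n=4$ this can be checked directly. The desired paths $0\,1\,2$, $1\,0\,3$, $2\,3\,0$ and $3\,2\,1$ together use every arc once. So do the four paths they are required to beat.

Now omit one tree. For even $g$, the chord $(g,g+1)$ is blocked only by $T_g$, and $(g,g+3)$ only by $T_{g+1}$. A chord from an even gap to an odd gap therefore appears, and $\Gamma$ becomes strongly connected. All chords in (3) are now recurrent.

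Every arc outside $T_r$ has one of these chords in its rectangle:

- For odd $r$, the rectangle of $(r+1,r+2)$ contains $(r,r+1)$.
- For even $r$, the rectangle of $(r+3,r+2)$ contains $(r-1,r+2)$.
- The rectangle of every other arc outside $T_r$ contains a chord $(g,g+2)$.

By theorem 1, any $n-1$ of the trees have compatible weights. So there is no valid cycle, and even on a ring a smallest conflict can involve all $n$ origins.

## 7 Networks with one more link

For an integer matrix $M$ with at least one row, let $S$ be its number of rows, plus its number of columns, plus the sum of the absolute values of its entries.

**Theorem 3** Let $M$ have $\nu$ columns, and let $k\ge2$. There is a network on $n=O(kS^2)$ nodes, with both arcs on every link and a spanning out-tree $T_r$ for every node $r$, such that the following hold.

**(a)** The topology is series-parallel, has maximum degree three, and is outerplanar after the removal of one link.

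**(b)** Any $k$ of the trees have compatible weights. In particular, there is no valid cycle.

**(c)** There is a linear map $\Phi:\mathbb R^A\to\mathbb R^\nu$, with integer coefficients of absolute value $O(n)$, that maps the set of real weights compatible with all the trees onto $\{y:My>0\}$.

The network has three parallel branches. One stores many copies of the variables, one ties consecutive copies together, and one imposes a single inequality on each of certain copies. We first bring the inequalities into a suitable form.

### 7.1 Comparing intervals

A *comparison* on $x\in\mathbb R^K$ is an inequality

$$f(x)=(x_\delta-x_\gamma)-(x_\beta-x_\alpha)>0,$$

where $\alpha,\beta,\gamma,\delta$ are distinct indices and $\beta-\alpha=\delta-\gamma>0$. For $0\le c\le\nu$ put $\ell_c=x_{2c+2}-x_{2c+1}$. For $1\le c\le\nu$ put $y_c(x)=\ell_c-\ell_0$.

**Lemma 5** There are comparisons $f_1,\dots,f_J$ on $\mathbb R^K$, with $J\ge3$ and $J,K=O(S)$, whose solution set is mapped by $x\mapsto y(x)$ onto $\{y:My>0\}$. Moreover, for each $i$, the nonzero coefficients of $x_i$ in $f_1,\dots,f_J$ change sign at most once.

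**Proof:** Substitute $y_c=\ell_c-\ell_0$ in a row of $My>0$, and add $\ell_0$ to both sides. The row can then be written as

$$\sum_{c\in\Lambda}\ell_c<\sum_{c\in\Lambda'}\ell_c,$$

where $\Lambda$ and $\Lambda'$ are lists of the same length $L\ge1$, with repetitions allowed.

For this row, introduce two new runs of $L+1$ consecutive indices. Call the differences $x_{i+1}-x_i$ within a run its *steps*. Match the steps of the first run with $\Lambda$, and those of the second with $\Lambda'$. Impose three types of comparisons:

1. Each step of the first run is larger than its $\ell_c$.
2. Each step of the second run is smaller than its $\ell_c$.
3. The sum of the steps of the first run is smaller than that of the second.

Together they imply the row. Conversely, if the row holds, they are satisfied by steps sufficiently close to the corresponding $\ell_c$.

List the comparisons of type 1 for all rows first, then those of type 2, and then those of type 3. An original variable has one sign in type 1 and the opposite sign in type 2, and it does not occur in type 3. Each new variable occurs in only two comparisons. □

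Let $\alpha_j,\beta_j,\gamma_j,\delta_j$ be the indices of $f_j$, and let $f_{ji}$ be its coefficient of $x_i$. Put

$$b_j=1+(j-1)(k+1),\qquad B=b_J,\qquad H=K+2.$$

By lemma 5, for each $i$ we can choose $\varepsilon_i\in\{1,-1\}$ and $h_i\in\{1,\dots,B\}$ such that

$$\varepsilon_if_{ji}\ge0\ \text{ if } b_j\le h_i,\qquad \varepsilon_if_{ji}\le0\ \text{ if } b_j>h_i. \tag{4}$$

### 7.2 The network

There are two *poles* $s$ and $t$, joined by three branches.

- Branch $Q$ is a path from $t$ to $s$ through the nodes $q_{b,i}$, for $1\le b\le B$ and $1\le i\le K$, in lexicographic order.
- Branch $P$ is a path from $s$ to $t$ through the nodes $p_{b,i}$, for $1\le b<B$ and $1\le i\le K$, in lexicographic order.
- Branch $E$ consists of the path $s,a_1,a_1',\dots,a_J,a_J',t$ and, for each $j$, an *ear* $a_j,u_j,u_j',a_j'$.

We call $u_j$ and $u_j'$ *ear nodes*, and the link $a_ja_j'$ the *base* of the ear. The poles are not counted as nodes of any branch.

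The topology is series-parallel with maximum degree three, and $n=O(KB)=O(kS^2)$. Removing the link $sp_{1,1}$ leaves a ring with ears on disjoint links and a path hanging from $t$. This graph is outerplanar, which proves (a).

Give each node other than the poles two positions.

| node | in | out |
|---|---|---|
| $q_{b,i}$ | $bH+i$ | $bH+i$ |
| $p_{b,i}$ | $bH+i$ | $(b+1)H+i$ |
| $a_j$ | $b_jH$ | $b_jH$ |
| $a_j'$ | $b_jH+K+1$ | $b_jH+K+1$ |
| $u_j$ | $b_jH+\alpha_j$ | $b_jH+\gamma_j$ |
| $u_j'$ | $b_jH+\beta_j$ | $b_jH+\delta_j$ |

We define positive *reference weights* $w^0$ as follows.

- For $(v,v')=(a_j,u_j)$ or $(a_j',u_j')$, put
$$w^0_{vv'}=K+|\mathrm{in}(v)-\mathrm{in}(v')|,\qquad w^0_{v'v}=K+|\mathrm{out}(v)-\mathrm{out}(v')|.$$
- On every other link $vv'$ that avoids the poles, both arcs have weight $|\mathrm{in}(v)-\mathrm{in}(v')|$. This equals $|\mathrm{out}(v)-\mathrm{out}(v')|$.
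- In $P$ and in $E$, let $v$ be the neighbor of $s$ and $v'$ the neighbor of $t$. Put
$$w^0_{sv}=\Omega+\mathrm{in}(v),\quad w^0_{vs}=\Omega+\mathrm{out}(v),\quad w^0_{tv'}=\Omega-\mathrm{in}(v'),\quad w^0_{v't}=\Omega-\mathrm{out}(v').$$
- In $Q$, use the same four formulas with $s$ and $t$ interchanged and with $\Omega-H$ in place of $\Omega$.

Choose $\Omega$ so large that all weights are positive, and that a path with fewer links at the poles is always shorter than a path with more.

The *direct path* between a node $v$ and a pole stays in the branch of $v$. If $v$ is an ear node, the path avoids the base of that ear. At every other ear it passes, it uses the base. For $v$ in $P$ or $E$, the reference weights of the direct paths are

$$
\begin{aligned}
s\to v:&\quad \Omega+\mathrm{in}(v)+e(v), &\qquad t\to v:&\quad \Omega-\mathrm{in}(v)+e(v),\\
v\to s:&\quad \Omega+\mathrm{out}(v)+e(v), & v\to t:&\quad \Omega-\mathrm{out}(v)+e(v).
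\end{aligned}
$$

Here $e(v)=K$ for ear nodes and $e(v)=0$ otherwise. For $v$ in $Q$ the same formulas hold with $s$ and $t$ interchanged and $e(v)=-H$.

Call an ordered pair $(v,v')$ of branch nodes *tied* if exactly one of them lies in $Q$ and $\mathrm{out}(v)=\mathrm{in}(v')$.

**Lemma 6** Under $w^0$, a tied pair has exactly two shortest paths, one through each pole, and each is composed of two direct paths. Every other ordered pair has a unique shortest path.

**Proof:** Consider first the four-cycle formed by an ear and its base. The base has weight $K+1$, while the whole ear has weight greater than $2K$ in each direction. The link $u_ju_j'$ has weight less than $K$, so it is shorter than the other way round the cycle.

The paths along the ear from $a_j$ and from $a_j'$ to a given ear node have weights $K+\xi$ and $2K+1-\xi$, for some $1\le\xi\le K$. These differ by less than the weight of the base, so a detour over the base is strictly longer. The same holds in the opposite direction.

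Shortest paths inside each four-cycle are therefore unique. By the choice of $\Omega$, this proves uniqueness for two nodes of one branch. It also shows that the direct path is the unique shortest path between a branch node and a pole.

Between the poles, $Q$ has weight $2\Omega-2H$ in each direction. Branch $P$ has weight at least $2\Omega-H$, and $E$ at least $2\Omega$. So $Q$ is the unique shortest path.

Finally, let $v$ and $v'$ lie in different branches. A shortest path from $v$ to $v'$ passes through exactly one pole, and it consists of two direct paths. If neither node is in $Q$, the two candidates differ in weight by $2(\mathrm{out}(v)+\mathrm{in}(v'))>0$. Otherwise they differ by $2|\mathrm{out}(v)-\mathrm{in}(v')|$. □

From the table, the tied pairs are

$$(q_{b,i},p_{b,i}),\quad (p_{b,i},q_{b+1,i}),\quad (q_{b_j,\alpha_j},u_j),\quad (q_{b_j,\beta_j},u_j'),\quad (u_j,q_{b_j,\gamma_j}),\quad (u_j',q_{b_j,\delta_j}).$$

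An origin $r$ is tied with at most one destination in each branch. Suppose that a shortest path from $r$ continued past such a destination. Its last node would then have two shortest paths, and would be a second tied destination in the same branch. This is impossible.

Hence, however we select one of the two paths for each tied pair, the selected and the unique shortest paths from $r$ form a spanning out-tree $T_r$.

### 7.3 Resolving the ties

For an arbitrary real vector $w\in\mathbb R^A$, define along the direct paths

$$\sigma^+(v)=W(v\to s)-W(v\to t),\qquad \sigma^-(v)=W(s\to v)-W(t\to v).$$

Call $Q$, $P$ and each pair $u_j,u_j'$ a *strand*. Moving towards $t$ over a link $vv'$ inside a strand increases both $\sigma^+$ and $\sigma^-$ by $w_{vv'}+w_{v'v}$. Thus $\sigma^+-\sigma^-$ is constant on each strand. Let $\kappa$ be its value on $Q$. Define the linear forms

$$X_{b,i}=-\sigma^+(q_{b,i}),\qquad I(v)=\sigma^-(v),\qquad O(v)=\sigma^+(v)-\kappa,$$

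where $v$ is a node of $P$ or an ear node. For a certain linear form $\tau$, they satisfy

$$O(v)-I(v)=\tau\ \text{ for all } v\in P,\qquad O(u_j')-O(u_j)=I(u_j')-I(u_j)\ \text{ for all } j. \tag{5}$$

**Lemma 7** Any numbers $X,I,O,\tau$ that satisfy (5) are the values of these forms at some $w\in\mathbb R^A$.

**Proof:** We aim for $\kappa=0$. This prescribes $\sigma^+$ and $\sigma^-$ on every strand, with equal increments. Give the links inside the strands weights that produce these increments, and give all other arcs weight zero.

Each strand is attached at its $s$-end by one link, to $s$ or to $a_j$. The two arcs of this link shift $\sigma^+$ and $\sigma^-$ on that strand independently, and they affect no other strand. Use them to obtain the prescribed values. □

For a tied pair $(q_{b,i},v)$, the weight through $s$ minus the weight through $t$ is $I(v)-X_{b,i}$. For a tied pair $(v,q_{b,i})$ it is $O(v)-X_{b,i}$. Selecting a path therefore means prescribing the sign of this difference. We define the trees $T_r$ by the prescriptions

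$$\varepsilon_i\big(I(p_{b,i})-X_{b,i}\big)>0,\qquad \varepsilon_i\big(X_{b+1,i}-O(p_{b,i})\big)>0, \tag{6}$$

$$I(u_j)<X_{b_j,\alpha_j},\quad I(u_j')>X_{b_j,\beta_j},\quad O(u_j)>X_{b_j,\gamma_j},\quad O(u_j')<X_{b_j,\delta_j}. \tag{7}$$

There is exactly one inequality for each tied pair. We say that it *belongs* to the first node of the pair.

**Lemma 8** Let $Z\subseteq N$. Weights compatible with the trees $T_r$, $r\in Z$, satisfy all inequalities that belong to nodes of $Z$. Conversely, if $z\in\mathbb R^A$ satisfies these inequalities, then $z+\lambda w^0$ is compatible with these trees for all large $\lambda$.

**Proof:** The first claim follows from definition 1. For large $\lambda$, the weights $z+\lambda w^0$ are positive, and only paths that are shortest under $w^0$ can be shortest. By lemma 6, the only remaining choices are at the tied pairs, and $z$ makes them as prescribed. □

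Write $X_b=(X_{b,1},\dots,X_{b,K})$.

**Lemma 9** Given $X_{b_j}$, values of $I$ and $O$ at $u_j,u_j'$ that satisfy (5) and (7) exist if and only if $f_j(X_{b_j})>0$.

**Proof:** We omit the indices $j$ and $b_j$. If the values exist, then

$$X_\beta-X_\alpha<I(u')-I(u)=O(u')-O(u)<X_\delta-X_\gamma.$$

Conversely, put $I(u)=X_\alpha-\eta$, $I(u')=X_\beta+\eta$ and $O(u)=X_\gamma+\eta$. Then (5) gives $O(u')=X_\delta-f(X)+3\eta$. This is less than $X_\delta$ for small $\eta>0$. □

### 7.4 Proof of theorem 3

**Proof of (c):** Define the linear forms

$$x_{b,i}=X_{b,i}-b\tau,\qquad x_i=x_{h_i,i},\qquad \Phi(w)=y(x).$$

The forms $X_{b,i}$ and $\tau$ have bounded integer coefficients, and $h_i\le n$. So the coefficients of $\Phi$ are integers of absolute value $O(n)$. At $w^0$ we have $X_{b,i}=2(bH+i)$ and $\tau=2H$. Hence $x_i=2i$ and $\Phi(w^0)=0$.

Let $w$ be compatible with all the trees. Adding the two inequalities in (6) shows that $\varepsilon_ix_{b,i}$ increases with $b$. Together with (4), this gives

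$$f_{ji}\,(x_i-x_{b_j,i})\ge0\qquad\text{for all } i,j.$$

The coefficients of $f_j$ sum to zero, so summing over $i$ yields $f_j(x)\ge f_j(X_{b_j})$. The right-hand side is positive by lemma 9. By lemma 5, $M\Phi(w)>0$.

Conversely, let $M\bar y>0$. Take a solution $\bar x$ of the comparisons with $y(\bar x)=\bar y$. Put $\tau=0$ and

$$X_{b,i}=\bar x_i+\varepsilon_i(b-h_i)\eta,$$

where $\eta>0$ is so small that $f_j(X_{b_j})>0$ for all $j$. Let $I(p_{b,i})=O(p_{b,i})$ be the midpoint of $X_{b,i}$ and $X_{b+1,i}$, and complete the ears by lemma 9. Then (5), (6) and (7) hold.

By lemma 7, these numbers come from a vector $z$, and $\Phi(z)=\bar y$. By lemma 8, $z+\lambda w^0$ is compatible for large $\lambda$. Its image is also $\bar y$, since $\Phi(w^0)=0$.

**Proof of (b):** Let $|Z|\le k$, and put $\tau=0$. For each $j$ separately, choose $X_{b_j}$ with $f_j(X_{b_j})>0$, and complete the ear by lemma 9.

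Fix $i$ and $j<J$. Among the $k+1$ nodes $p_{b,i}$ with $b_j\le b<b_{j+1}$, some node $p_{b^*,i}$ is not in $Z$. Choose the intermediate values $X_{b,i}$ so that $\varepsilon_iX_{b,i}$ increases strictly from $b=b_j$ to $b=b^*$, and also from $b=b^*+1$ to $b=b_{j+1}$.

For $b\ne b^*$, let $I(p_{b,i})=O(p_{b,i})$ be the midpoint, as before. For $b=b^*$, choose their common value so that the first inequality in (6) holds. Only the second inequality at $b^*$ can fail, and it belongs to $p_{b^*,i}\notin Z$. Lemmas 7 and 8 now give weights compatible with the trees of $Z$. □

### 7.5 Consequences

**Corollary 2** For every fixed $k\ge2$, deciding the existence of compatible weights is P-complete under logarithmic-space reductions, even for instances that have a spanning tree for every origin and satisfy (a) and (b).

**Proof:** Model P1 of [3] is a linear program of polynomial size, so the problem is in P. For hardness we adapt the usual linear encoding of the monotone circuit value problem, which is P-complete [8].

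Number the inputs and the binary gates of the circuit $1,\dots,\nu$ in topological order, with output $\nu$. Impose the following inequalities:

- $y_g<0$ if $g$ is a false input;
- $y_g<y_a$ and $y_g<y_b$ if $g=a\wedge b$;
- $y_g<y_a+y_b$ if $g=a\vee b$;
- $y_\nu>0$.

By induction, every solution is negative at all false gates. A solution can therefore exist only if the output is true. If the output is true, let $\mathrm{val}(g)\in\{0,1\}$ be the value of $g$. Then $y_g=\mathrm{val}(g)-3^g\eta$ is a solution for small $\eta>0$.

This system has $S=O(\nu)$, and we apply theorem 3 to it. The comparisons, the signs $\varepsilon_i$, the network and the trees are obtained by counting and by comparing polynomially bounded indices and positions. The reduction thus needs only logarithmic space. □

**Corollary 3** There are arbitrarily large networks satisfying (a), with a spanning tree for every origin, for which compatible weights exist but every compatible integer solution has a weight of size $2^{\Omega(\sqrt n)}$.

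**Proof:** Apply theorem 3 with $k=2$ to the system $y_1>0$ and $y_{c+1}>2y_c$ for $1\le c<\nu$. Here $n=O(\nu^2)$. Compatible integer weights give an integer solution $\Phi(w)$, so $\Phi_\nu(w)\ge2^{\nu-1}$. On the other hand, $|A|\le3n$ gives $\Phi_\nu(w)\le O(n^2)\max w_{uv}$. □

## 8 Conclusions

In an outerplanar network, the strong components of the gap graph account for every conflict between SP-graphs, however many SP-graphs are involved. They also give polynomially bounded weights when weights exist. For spanning SP-graphs they give the unique smallest repair by adding arcs, whenever such a repair exists.

With one more link, the conflicts that valid cycles miss can encode any homogeneous system of strict integer linear inequalities. The polynomial bound on the weights fails for this class. Unless NC = P, the class also has no complete test in NC, such as the reachability test of section 4.

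We have not shown that every non-outerplanar family of topologies is hard. A classification of all minor-closed families remains open.

## Bibliography

[1] W. Ben-Ameur and E. Gourdin. Internet routing and related topology issues. *SIAM Journal on Discrete Mathematics* 17, 2003.

[2] G. Bodwin. On the structure of unique shortest paths in graphs. *Proceedings of SODA*, 2019. arXiv:1804.09745.

[3] P. Broström and K. Holmberg. Determining the non-existence of compatible OSPF weights. *Nordic MPS*, 2004.

[4] P. Broström and K. Holmberg. Compatible weights and valid cycles in non-spanning OSPF routing patterns. *Algorithmic Operations Research* 4(1):19–35, 2009.

[5] Y. Chen and Z. Tan. Paths and intersections: Characterization of quasi-metrics in directed Okamura-Seymour instances. arXiv:2410.19246.

[6] D. Cizma and N. Linial. Geodesic geometry on graphs. arXiv:2007.13782.

[7] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17, 2006.

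[8] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9(2), 1977.

[9] P. Lin. How many bits do shortest paths require? Integer weights, real aspect ratios and planar boundary sources. arXiv:2612.47681.
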